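# Loss-Based Client Selection in Federated Learning: Minimax Rates and an Optimal Bias-Free Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

In loss-based client selection, a federated server polls $d$ candidates for loss values and lets $m$ of them upload an update. The Power-of-Choice analysis of Cho, Wang and Joshi trades convergence speed against a non-vanishing bias, and leaves open how much speed is available without bias. We answer this question for smooth, $\mu$-strongly convex objectives. Suppose each candidate reports $q$ loss values and the covariance of the client gradients at the optimum has eigenvalues at most $\lambda_1,\lambda_2,\dots$. After an explicit burn-in, the minimax error in $T$ rounds is, up to universal constants,

$$\frac1{\mu T}\ \min\Big\{\sum_i\frac{\lambda_i}{m+(d-m)a_i}\ :\ 0\le a_i\le 1,\ \sum_i a_i\le q-1\Big\}.$$

This rate is attained by preferring clients whose loss changes most along learned directions. The guarantee is dimension-free, uses no higher moments, and requires no knowledge of the covariance beyond a bound on its trace. Two loss values can give a speedup linear in $d/m$. With one loss value, as in Power-of-Choice, the speedup grows at most as $\sqrt{d/m}$ for a fixed spread of the client losses. If the uploading clients are chosen at random, loss values give no worst-case speedup in high dimension.

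## 1 Introduction

Federated learning [1] trains a model on data held by a large population of devices, only a few of which can upload an update in each round. If $m$ random clients participate and their gradients have variance $\sigma^2$, the error on a $\mu$-strongly convex objective after $T$ rounds is of order $\sigma^2/(\mu mT)$. A loss value is much cheaper to upload than a model, so it is natural to ask whether polling many clients for losses can improve this rate.

**Loss-Based Client Selection.** Cho, Wang and Joshi [2] proposed Power-of-Choice, which polls $d$ candidates and trains the $m$ with the highest loss. Related rules appear in [3, 4]. The bound in [2] has a vanishing term that improves with the selection skew, and a bias that need not vanish. Highest-loss selection generally optimizes a different objective [5]. These results do not say how large a speedup polling can provide, how it depends on $d$, or whether bias is its necessary price.

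Optimal client sampling [6] avoids bias by sampling according to update norms. Its gain depends on the training trajectory and disappears when the norms are equal. Loss values are also used in zeroth-order optimization, where the advantage of two evaluations over one is well known [7, 8]. Hybrid methods combine zeroth- and first-order clients [9], with zeroth-order variance terms that scale with the model dimension. Search directions have also been adapted to past or surrogate gradients [10, 11]. To our knowledge, no earlier work gives matching bounds for polling followed by selection.

**Our Contributions.** We determine the minimax rate of this protocol for every heterogeneity spectrum and every $m$, $d$ and $q$ (Theorem 3.1). The upper bound uses one vector per selected client. The lower bound holds even if selected clients reveal their entire objectives, so it covers arbitrary local training. We then show that both ingredients of the optimal strategy are needed: a second loss value (Theorem 3.2), and selection based on the replies (Theorem 3.3).

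## 2 Problem Formulation

There are $K$ clients with objectives $F_k:\mathbb R^n\to\mathbb R$ and weights $p_k\ge0$ summing to one. The goal is to minimize

$$F(w)=\sum_{k=1}^Kp_kF_k(w).$$

Let $w^*$ be the minimizer and $\Delta(w)=F(w)-F(w^*)$. Expectations over clients use the weights $p_k$.

**Polling and Selection.** Fix integers $1\le m\le d$ and $q\ge1$. In each round, $d$ candidates are drawn independently from $p$. The server may request each candidate's loss at up to $q$ points, which can differ between candidates. It then selects at most $m$ candidates to upload an update. After $T$ rounds it outputs a model $\widehat w$.

**Client Selection Strategy.** A strategy specifies the query points, selection rule, updates and output, possibly using randomness. Our lower bounds allow adaptive queries within a round, and let each upload reveal all of $F_k$. The case $q=1$ therefore includes Power-of-Choice with any number of local steps. That method draws candidates without replacement, which makes no difference in the large uniform populations that we use for $q=1$.

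## 3 Convergence Analysis

We write $C$ and $c$ for sufficiently large and sufficiently small positive universal constants.

### 3.1 Assumptions and Definitions

**Assumption 3.1.** Each $F_k$ is convex and has an $L$-Lipschitz gradient. The function $F$ is $\mu$-strongly convex, and $\|w^*\|\le D$.

**Assumption 3.2.** The $i$-th largest eigenvalue of $\Sigma=\mathbb E_k[\nabla F_k(w^*)\nabla F_k(w^*)^\top]$ is at most $\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$.

The eigenvectors are unknown and the gradients need not be bounded. Throughout, we use

$$\sigma^2=\sum_i\lambda_i>0,\qquad \lambda_{>r}=\sum_{i>r}\lambda_i,\qquad r_\lambda=\#\{i:\lambda_i>0\},$$

$$\kappa=L/\mu,\qquad s=q-1,\qquad b=\lfloor d/m\rfloor,\qquad \Lambda=\log_2(2d/m).$$

When every client is $\mu$-strongly convex, the local-global objective gap $\Gamma$ of [2] lies between $\operatorname{tr}\Sigma/(2L)$ and $\operatorname{tr}\Sigma/(2\mu)$.

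**Definition 3.1 (Minimax Error).** Let $\mathcal R=\inf\sup\mathbb E\Delta(\widehat w)$. The infimum is over strategies. The supremum is over finite populations, of any size, that satisfy Assumptions 3.1 and 3.2.

**Definition 3.2 (Effective Variance).**

$$V=\min\Big\{\sum_{i=1}^n\frac{\lambda_i}{m+(d-m)a_i}\ :\ a\in[0,1]^n,\ \sum_ia_i\le s\Big\}.$$

Every direction is seen by the $m$ selected clients. Each other candidate contributes $s$ measurements, which are divided among the directions as in Neyman allocation [12]. We always have $\sigma^2/d\le V\le\sigma^2/m$.

All lower bounds below assume $L\ge2\mu$ and $\mu^2D^2\ge C\sigma^2/(mT)$. In their hard instances, every client is $\mu$-strongly convex.

### 3.2 Main Convergence Results

**Theorem 3.1 (Minimax Rate of Loss-Based Selection).**

*(a) Let $E\ge1$ be an integer with $T\ge CE(\kappa+\Lambda^2)$, and let $r_0=\lfloor cmT/(E\Lambda^2)\rfloor$. The strategy of Section 4, which uses $\lambda$ only through $\sigma^2$, satisfies*

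$$\mathbb E\Delta(\widehat w)\le 4^{-E}LD^2+\frac C{\mu T}\Big(V+\frac{\lambda_{>r_0}}m\Big).$$

*(b) In every dimension, $\mathcal R\ge cV/(\mu T)$. If $n\ge C(r_\lambda+qdT)$, then*

$$\mathcal R\ge\frac c{\mu T}\Big(V+\frac{\lambda_{>2mT}}m\Big).$$

The proofs are in Appendices B and C.

**The Rate after Burn-in.** Take the least $E\ge1$ with $4^{-E}LD^2\le V/(\mu T)$, which is logarithmic in the parameters. By Lemma A.1, in every dimension,

$$\mathcal R\asymp\frac V{\mu T}\qquad\text{whenever}\qquad T\ge CE\Big(\kappa+\Lambda^2+\frac{\Lambda^2}m\min\{r_\lambda,sd/m\}\Big).$$

The optimal speedup over random participation is thus $\sigma^2/(mV)$, and it is available with no error floor. The tail terms in the theorem measure the cost of discovering the eigenvectors. In high dimension they match up to logarithmic factors in the index.

For $q=1$ we have $V=\sigma^2/m$, so there is no worst-case speedup. This conclusion allows the client losses to have arbitrary offsets. The next theorem restricts them. Let $\mathcal R_\nu$ be the minimax error under the additional condition $\operatorname{Var}_k(F_k(w^*))\le\nu^2$.

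**Theorem 3.2 (Square-Root Law for One Loss Value).** *Let $q=1$ and $\nu>0$.*

*(a) If $mT\ge\sigma^2/(\mu\nu)$, then*

$$\mathcal R_\nu\ge\frac c{\mu T}\sum_i\min\Big\{\frac{\lambda_i}m,\frac{\mu\nu}{\sqrt{md}}\Big\}.$$

*(b) If $d\ge2n^2m$, then*

$$\limsup_{T\to\infty}T\mathcal R_\nu\le\frac{Cn}\mu\Big(\frac{\sigma^2}d+\frac{L\nu}{\sqrt{md}}\Big).$$

The proof is in Appendix D.

**One Loss versus Two.** For $\lambda_n>0$ and large $d$, these bounds agree up to a factor $O(\kappa)$. The error then scales as $d^{-1/2}$, whereas two loss values give $d^{-1}$. For example, let $\nu$ have order $\sigma^2/\mu$, the scale of $\Gamma$. One loss value then gives a speedup of at most $O(\sqrt{d/m})$, and only a constant speedup while $d/m\le(\sigma^2/\lambda_1)^2$.

**Theorem 3.3 (Choice Is Necessary).** *Suppose the uploading clients are chosen uniformly among the candidates, independently of everything else. For every $\lambda$ and $q$, if $n\ge C(r_\lambda+qdT)$, the worst-case expected error is at least $c\sigma^2/(\mu mT)$.*

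The proof is in Appendix C. An important direction may be carried by rare clients, and the server can learn it only by recognizing and selecting them.

## 4 The Probe-and-Choose Client Selection Strategy

We first estimate $\nabla F(w)$ at a fixed model $w$, assuming $s\ge1$. A *design* consists of a matrix $A\succeq I$ and a scale $\gamma>0$. For a parameter $\beta\in(0,1]$ specified below, put

$$Q=A^{-1}+\beta A^{-1/2},\qquad B=\gamma\Big(Q^{-1}-\frac I{1+\beta}\Big),\qquad \Pi=\frac{BQ}\gamma=I-\frac Q{1+\beta}.$$

Then $B\succeq0$ and $0\preceq\Pi\preceq I$. With $\zeta\sim\chi_s^2/s$, define

$$\ell(x)=\frac{x^\top Qx}\gamma,\qquad \phi(x)=\mathbb E\min\{1,\ell(x)\zeta\},\qquad \omega(x)=\mathbb E\frac{\zeta}{\max\{1,\sqrt{\ell(x)\zeta}\}}.$$

One round under this design has three steps.

1. **Group the Candidates.** Form $m$ groups of $b$ candidates.

2. **Probe the Losses.** For each candidate $k$, draw independent $u_1,\dots,u_s\sim\mathcal N(0,Q/\gamma)$. For a small $h>0$, compute
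$$y_j=\frac{F_k(w+hu_j)-F_k(w)}{h\sqrt s},\qquad \bar y=\frac y{\max\{1,\|y\|\}}.$$
*Flag* the candidate with probability $\|\bar y\|^2$. Round each coordinate of $\bar y$, independently and without bias, to a neighboring multiple of $(sb)^{-1/2}$. Call the result $\tilde y$, and set $Y_k=s^{-1/2}B\sum_j\tilde y_ju_j$.

3. **Select Flagged Clients.** In a group with $\widehat N\ge1$ flags, choose one flagged candidate uniformly. It uploads $x=\nabla F_k(w)$.

The estimate from a group is

$$Z=\frac1b\Big(\sum_{k\text{ in the group}}Y_k+\widehat N\,\frac{x-\omega(x)\Pi x}{\phi(x)}\Big).\tag{1}$$

Here and below, terms involving an upload are zero if there is no upload or if $x=0$.

**Learning the Design.** Given a budget of $R$ rounds, set

$$R_0=\Big\lfloor\frac R{4\Lambda}\Big\rfloor,\qquad J=\min\{mR_0,sb\},\qquad \alpha=\frac J{mR_0},\qquad \beta=\sqrt{\frac J{sb}}.$$

For $j=0,\dots,\lceil\log_2b\rceil-1$, make the following attempt with $\gamma=\gamma_j=2^j\sigma^2$.

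- Start from $A=I$ and run $R_0$ rounds. After each round, add $\alpha xx^\top/(\gamma\phi(x))$ to $A$ for each upload $x$, using that round's function $\phi$.
- Freeze $A$ and run eight more rounds. Accept if $\operatorname{tr}B\le sb\gamma$ and the first group has at most 16 flags in total over these rounds.

Stop at the first accepted design. Run $\lfloor R/2\rfloor$ fresh rounds with it, and let $\widehat g$ be the average of all their estimates (1). If no design is accepted, or if $s=0$, instead average the gradients of $m$ random candidates in each of these rounds.

**Updating the Model.** Start from $a_0=0$. For $e=1,\dots,E$, put $R_e=\lfloor T/(4E)+2^{e-E}T/8\rfloor$ and compute $\widehat g$ at $a_{e-1}$ with budget $R_e$. From $w_0=a_{e-1}$, take $R_e$ steps

$$w_{t+1}=w_t-\eta\big(\nabla F_k(w_t)-\nabla F_k(a_{e-1})+\widehat g\big),\qquad \eta=\frac1{128L}.\tag{2}$$

In each step, one fresh random client uploads the gradient difference. Let $a_e$ be the average of $w_0,\dots,w_{R_e-1}$. Output $a_E$ if $\|a_E\|\le(1+\sqrt\kappa)D$, and $0$ otherwise. This takes at most $2\sum_eR_e\le T$ rounds.

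**Cost and Relation to Known Tools.** Clients keep no state. For $q=2$, an unselected candidate receives two models, evaluates two losses and returns $O(\Lambda)$ bits.

Equation (1) is an augmented inverse-probability estimator [13], and (2) follows SVRG and its streaming version [14, 15]. The two terms of $Q$ come from online leverage-score sampling [16] and full-matrix AdaGrad [17]. Selecting poorly represented vectors is the idea of adaptive sampling [18]. The main new step is Lemma B.2. It shows that this combination learns a design within a constant factor of optimal, under a second-moment assumption alone.

## 5 Examples

The table gives the order of the optimal speedup $\sigma^2/(mV)$ for $q=2$. It follows from Definition 3.2 and Lemma A.1. For the power laws we assume $r_\lambda\ge d/m$, and constants may depend on the exponent.

| Spectrum | Optimal speedup |
|---|---|
| $r$ equal nonzero eigenvalues | $1+(d-m)/(mr)$ |
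| $\lambda_i\propto i^{-z}$, $1<z<2$ | $(d/m)^{z-1}$ |
| $\lambda_i\propto i^{-2}$ | $(d/m)/\Lambda^2$ |
| $\lambda_i\propto i^{-z}$, $z>2$ | $d/m$ |

In the last case, polling $d$ clients and training $m$ is as good, up to a constant, as training all $d$.

**Label Skew.** If every $F_k$ is a mixture of the same $r+1$ class losses, then $\Sigma$ has rank at most $r$. The speedup is at least of order $1+(d-m)/(mr)$, whatever the model size.

**Large Candidate Sets.** Let $\lambda_i=i^{-z}$ for $i\le r_\lambda$, with $z>1$ and $r_\lambda\ge4mT$, and take $d=m\lceil(mT)^z\rceil$. For fixed $m,\mu,L,D$ and sufficiently high dimension, Theorem 3.1 gives $\mathcal R=\widetilde\Theta(T^{-z})$. Random selection remains at order $1/T$.

## 6 Concluding Remarks

The effective variance $V$ determines the value of loss polling, and the full speedup can be obtained without solution bias. Our strategy changes the aggregation as well as the selection, and it assumes accurate loss differences. The lower bounds concern large client populations. We have not optimized the burn-in or run experiments. The exact one-loss rate for general spectra and bounded loss spread remains open.

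## A Preliminaries for the Proofs

For integers $r\ge0$, with $\lambda_i=0$ for $i>n$, put

$$U_r=\frac{\sigma^2}d+\frac{(\sum_{i\le r}\sqrt{\lambda_i})^2}{sd}+\frac{\lambda_{>r}}m.$$

If $s=0$, we allow only $r=0$ and omit the middle term.

**Lemma A.1.** *We have $V\le U_r$ for all $r$, and $U_{r^*}\le3V$ for some $r^*\le sd/m$. Consequently, $\min_{r\le r_0}U_r\le3V+\lambda_{>r_0}/m$.*

*Proof.* For the first claim, take $a_i=\min\{1,s\sqrt{\lambda_i}/\sum_{j\le r}\sqrt{\lambda_j}\}$ for $i\le r$ and $a_i=0$ otherwise. Use $m+(d-m)a_i\ge da_i$.

For the second, take a minimizer $a$, which is nonincreasing after rearrangement. Let $r^*$ count the indices with $da_i>m$, so $r^*\le sd/m$. The denominators in $V$ are at most $2da_i$ for $i\le r^*$ and at most $2m$ otherwise. By Cauchy–Schwarz, the last two terms of $U_{r^*}$ sum to at most $2V$. Also $\sigma^2/d\le V$. For the final claim, take $r=\min\{r^*,r_0\}$. ∎

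**Lemma A.2.** *Suppose linear functionals of a Gaussian vector are observed, each chosen from earlier observations and independent randomness. Given the transcript, the vector has the same Gaussian law as if those functionals had been fixed in advance. If a linear image $\theta$ has conditional covariance $C_\theta$, every estimator satisfies*

$$\Pr\big(\|\widehat\theta-\theta\|^2\ge\tfrac12\operatorname{tr}C_\theta\mid\text{transcript}\big)\ge\tfrac1{12}.$$

*Proof.* The first statement follows by induction, since the next functional is fixed given the past. Conditionally, $G=\widehat\theta-\theta$ is Gaussian, so $\mathbb E\|G\|^2\ge\operatorname{tr}C_\theta$ and $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. Apply the Paley–Zygmund inequality. ∎

## B Proof of Theorem 3.1(a)

We first analyze the ideal strategy, in which $y_j=\langle\nabla F_k(w),u_j\rangle/\sqrt s$. Finite differences are treated at the end. Fix $w$, let $x$ be the gradient of a random client, and put

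$$S=\mathbb E[xx^\top],\qquad N=b\,\mathbb E\phi(x).$$

Thus $N$ is the expected number of flags in a group.

Concavity gives $\mathbb E\min\{1,\zeta\}\ge\mathbb E\min\{1,\chi_1^2\}=1-\sqrt{2/(\pi e)}>1/2$. Therefore

$$\tfrac12\min\{1,\ell(x)\}\le\phi(x)\le\min\{1,\ell(x)\}.\tag{3}$$

**Lemma B.1 (Variance under a fixed design).** *The estimate (1) is unbiased. If $\operatorname{tr}B\le sb\gamma$, then*

$$\mathbb E\|Z-\nabla F(w)\|^2\le22(1+N)(\operatorname{tr}S+\gamma)/b.$$

*Proof.* A candidate with $x=0$ contributes nothing, so condition on $x\ne0$. Write $u_j=(Q/\gamma)^{1/2}g_j$ with standard Gaussian $g_j$. Decompose $g_j=\xi_jv+g_j^\perp$, where $v$ is the unit vector along $Q^{1/2}x$. Then $y_j=\sqrt{\ell(x)/s}\,\xi_j$. With $\zeta=\|\xi\|^2/s$,

$$Y=\frac{\zeta\,\Pi x}{\max\{1,\sqrt{\ell(x)\zeta}\}}+\frac{B(Q/\gamma)^{1/2}}{\sqrt s}\sum_j\bar y_jg_j^\perp+\frac B{\sqrt s}\sum_j(\tilde y_j-\bar y_j)u_j.$$

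The second term has mean zero given $\xi$. The third has mean zero given the $u_j$. The flag probability is $\mathbb E\|\bar y\|^2=\phi(x)$, and $\operatorname{tr}(B^2Q)/\gamma=\operatorname{tr}(B\Pi)\le\operatorname{tr}B$. Hence

$$\mathbb E[Y\mid x]=\omega(x)\Pi x,\qquad \mathbb E[\|Y\|^2\mid x]\le3\|x\|^2+\frac{\operatorname{tr}B}s\Big(\phi(x)+\frac1b\Big),$$

where we used $\mathbb E\zeta^2\le3$. In particular, $\mathbb E\|Y\|^2\le3\operatorname{tr}S+\gamma(1+N)$.

The residual

$$\varrho(x)=x-\omega(x)\Pi x=(1-\omega(x))x+\omega(x)\frac{Qx}{1+\beta}$$

is a convex combination. We have $1-\omega\le\mathbb E[\zeta\mathbf 1\{\ell\zeta>1\}]\le3\min\{1,\ell\}$ and $\|Qx/(1+\beta)\|^2\le\min\{\|x\|^2,\gamma\ell\}$. By convexity and (3),

$$\|\varrho(x)\|^2/\phi(x)\le8\|x\|^2+2\gamma.$$

Let $I_k$ be the flag indicators. The correction term in (1) has mean $\mathbb E\sum_kI_k\varrho(x_k)/\phi(x_k)=b\,\mathbb E\varrho(x)$, which proves unbiasedness. By independence of the candidates, its second moment is

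$$\mathbb E\Big[\widehat N\sum_kI_k\frac{\|\varrho(x_k)\|^2}{\phi(x_k)^2}\Big]\le b(1+N)(8\operatorname{tr}S+2\gamma).$$

The sum of the $Y_k$ has variance at most $b\,\mathbb E\|Y\|^2$. Adding the two bounds and multiplying by $2/b^2$ proves the lemma. ∎

In the next two lemmas, assume

$$S\preceq2\Sigma+\Xi,\qquad R\ge C\Lambda^2,\qquad r\le cmR/\Lambda^2,\tag{4}$$

where $\Xi\succeq0$ and $\Sigma\succeq0$ has eigenvalues at most $\lambda_i$. Define

$$\gamma^*=C\Big(\sigma^2+\frac1s\Big(\sum_{i\le r}\sqrt{\lambda_i}\Big)^2+b(\lambda_{>r}+\operatorname{tr}\Xi)\Big).$$

**Lemma B.2 (Learning a design).** *An attempt with $\gamma\ge\gamma^*$ produces a design with $N\le1$ and $\operatorname{tr}B\le sb\gamma$ with probability at least $7/8$.*

*Proof.* Use the potential

$$\Phi(A)=\log\det A+2\beta\operatorname{tr}(A^{1/2}-I).$$

On $A\succeq I$ it is nonnegative, increasing and concave, with gradient $Q(A)\preceq2I$. The map $Q$ is decreasing in the semidefinite order, and $Q(tA)\succeq Q(A)/t$ for $t\ge1$. Write $A_t,\phi_t,N_t$ for the quantities after $t$ rounds, and let $\bar\Phi=\Phi(A_{R_0})$. Both $\phi_t$ and $N_t$ are nonincreasing in $t$.

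*Step 1: the potential controls the trace.* The function $t^2/(1+\beta t)$ has derivative at most $1/\beta$. Applying this to the eigenvalues of $A_{R_0}^{1/2}$ gives

$$\operatorname{tr}B\le\frac\gamma\beta\operatorname{tr}(A_{R_0}^{1/2}-I)\le sb\gamma\,\frac{\bar\Phi}{2J}.\tag{5}$$

*Step 2: flags increase the potential.* For a vector $v$, put $z=v^\top Q(A)v\ge v^\top A^{-1}v$. Since $A+tvv^\top\preceq(1+tz)A$,

$$\Phi(A+vv^\top)-\Phi(A)\ge\int_0^1\frac{z\,dt}{1+tz}=\log(1+z).\tag{6}$$

Consider a group polled under $A_t$. For any function $f$, taken as zero when there is no upload, its upload satisfies

$$\mathbb Ef(\text{upload})=k_t\,\mathbb E_x[\phi_t(x)f(x)],\qquad k_t=\mathbb E\frac b{1+\operatorname{Bin}(b-1,N_t/b)}\in\Big[\frac b{1+N_t},b\Big].\tag{7}$$

Add the uploads of this round to $A_t$ one at a time. Let $A'$ be the matrix just before a given group is processed, with associated $\ell',\phi',N'$. Given $A_t$, that group's upload is independent of $A'$.

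We have $\log(1+\alpha z)\ge\alpha\log2\cdot\min\{1,z\}$. By (6) and (7), the conditional expected increase of $\Phi$ is therefore at least

$$\alpha\log2\cdot k_t\,\mathbb E_x\min\{\phi_t(x),\ell'(x)\}\ge\alpha\log2\cdot\frac{N'}{1+N_t}.$$

Here we used $\phi'\le\min\{\phi_t,\ell'\}$. Since $N'\ge N_{t+1}$ on every sample path,

$$\mathbb E\bar\Phi\ge\alpha m\log2\cdot\mathbb E\sum_{t<R_0}\frac{N_{t+1}}{1+N_t}.$$

At most $\log_2(1+b)\le R_0/2$ rounds satisfy $1+N_t>2(1+N_{t+1})$. If $N_{R_0}>1$, every other round contributes at least $1/4$ to the sum. Thus

$$\Pr(N_{R_0}>1)\le12\,\mathbb E\bar\Phi/J.\tag{8}$$

*Step 3: the spectrum controls the potential.* By (7), $\mathbb EA_{R_0}\preceq I+JbS/\gamma$. Put $z_i=2Jb\lambda_i/\gamma$. Concavity, (4) and $Q\preceq2I$ give

$$\mathbb E\bar\Phi\le\sum_{i\le r}\big(\log(1+z_i)+2\beta\sqrt{z_i}\big)+\frac{4Jb}\gamma(\lambda_{>r}+\operatorname{tr}\Xi).$$

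Note that $\beta\sqrt{z_i}=J\sqrt{2\lambda_i/(s\gamma)}$. There are two cases for the logarithms.

- If $J=sb$, then $\beta=1$ and $\log(1+z_i)\le\beta\sqrt{z_i}$.
- Otherwise $J=mR_0$, so $r\le8cJ/\Lambda$. Since $\sum_iz_i\le Jb$, for $r\ge1$ we get
$$\sum_{i\le r}\log(1+z_i)\le r\log(1+Jb/r)\le r\Lambda+\sqrt{rJ}\le J/200.$$

In both cases, $\gamma\ge\gamma^*$ implies $\mathbb E\bar\Phi\le J/100$. By (5), (8) and Markov's inequality, the failure probability is at most $1/200+12/100=1/8$. ∎

**Lemma B.3 (Gradient estimation).** *Under (4), computing $\widehat g$ takes at most $R$ rounds, $\mathbb E\widehat g=\nabla F(w)$, and*

$$\mathbb E\|\widehat g-\nabla F(w)\|^2\le\frac CR\Big(U_r+\frac{\operatorname{tr}\Xi}m\Big).$$

*Proof.* The case $s=0$ is immediate. Otherwise there are at most $\bar j=\lceil\log_2b\rceil\le\Lambda$ attempts, which use at most $\Lambda(R_0+8)\le R/2$ rounds. The final rounds are fresh, so $\widehat g$ is unbiased.

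The flag count in the test has mean $8N$ and variance at most $8N$. By Chebyshev's inequality, it exceeds 16 with probability at most $8/81$ when $N\le1$. It is at most 16 with probability at most $1/(2N)$ when $N\ge4$. Consequently, every design satisfies

$$(1+N)\Pr(\text{accept}\mid\text{design})\le5.\tag{9}$$

By Lemma B.2, every attempt with $\gamma_j\ge\gamma^*$ is also accepted with probability at least $3/4$.

Let $P_j$ be the probability that all attempts before $j$ are rejected. Let $j^*$ be the least $j\ge0$ with $\gamma_j\ge\gamma^*$. The attempts are independent, so $P_j\le4^{-(j-j^*)_+}$ for $j\le\bar j$. Hence $\sum_{j\le\bar j}\gamma_jP_j\le3\gamma_{j^*}\le6\gamma^*$.

By Lemma B.1 and (9), the expected conditional variance of one term in the final average is at most

$$\frac{110}b\sum_{j<\bar j}P_j(\operatorname{tr}S+\gamma_j)+P_{\bar j}\operatorname{tr}S\le C\Big(\frac{\gamma^*}b+\operatorname{tr}\Xi\Big).$$

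We used $\operatorname{tr}S\le2\sigma^2+\operatorname{tr}\Xi$, $\sigma^2\le\gamma_j$, $b\sigma^2\le\gamma_{\bar j}$ and $\bar j\le b$. Divide by $m\lfloor R/2\rfloor$ and use $mb\ge d/2$. ∎

**The Outer Iteration.** Smoothness and convexity give the standard inequality

$$\mathbb E_k\|\nabla F_k(w)-\nabla F_k(w^*)\|^2\le2L\Delta(w).\tag{10}$$

Fix an anchor $a$ and condition on $\epsilon=\widehat g-\nabla F(a)$. The direction in (2) has mean $\nabla F(w_t)+\epsilon$. By (10), its second moment is at most $8L(\Delta(w_t)+\Delta(a))+2\|\epsilon\|^2$. For $\eta\le1/(8L)$, strong convexity and Young's inequality give

$$\mathbb E\big[\|w_{t+1}-w^*\|^2\mid w_t\big]\le\|w_t-w^*\|^2-\eta\Delta(w_t)+8L\eta^2\Delta(a)+\frac{2\eta}\mu\|\epsilon\|^2.$$

Sum over $R$ steps and use $\|a-w^*\|^2\le2\Delta(a)/\mu$. The averaged iterate $a^+$ satisfies

$$\mathbb E\Delta(a^+)\le\Big(\frac2{\mu\eta R}+8L\eta\Big)\Delta(a)+\frac2\mu\mathbb E\|\epsilon\|^2.\tag{11}$$

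By (10), the first condition in (4) holds at $a$ with $\operatorname{tr}\Xi\le4L\Delta(a)$. Use Lemma B.3, $\eta=1/(128L)$ and $R_e\ge C(\kappa+\Lambda^2)$. For every allowed $r\le r_0$,

$$\mathbb E\Delta(a_e)\le\tfrac14\mathbb E\Delta(a_{e-1})+\frac{CU_r}{\mu R_e}.$$

Since $R_e\ge2^{e-E}T/16$, it follows that

$$\mathbb E\Delta(a_E)\le\tfrac12\,4^{-E}LD^2+\frac{CU_r}{\mu T}.$$

If $\|a_E\|>(1+\sqrt\kappa)D$, then $\Delta(a_E)\ge LD^2/2\ge\Delta(0)$. The output rule therefore never increases the error, and it ensures $\Delta(\widehat w)\le5\kappa LD^2$.

**Finite Differences.** Couple the actual and ideal strategies using the same clients, Gaussian vectors and uniform random variables. Until they first disagree, their vectors $y$ differ by at most $(Lh/2)\sum_j\|u_j\|^2$, and $\mathbb E\|u_j\|^2\le2n/\sigma^2$.

Clipping is 1-Lipschitz. The probability that a candidate's flag or rounded reply differs is thus at most $2+s\sqrt b$ times the expected difference in $y$. The strategy uses $y$ only through the flag and rounded reply.

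By a union bound over the $dT$ candidates, a sufficiently small $h$, depending only on known parameters, makes the two runs identical except with probability $4^{-E}/(10\kappa)$. This adds at most $4^{-E}LD^2/2$ to the error. Lemma A.1 completes the proof. ∎

## C Proofs of Theorem 3.1(b) and Theorem 3.3

In each construction we draw a random instance. We show that, with constant probability, it satisfies the assumptions and the strategy has large error. Some fixed admissible instance then has large expected error.

### C.1 The Effective Variance

Let $\psi$ be the odd function with $\psi'(t)=\min\{1,(2-|t|)_+\}$. It is the identity on $[-1,1]$, is bounded by $3/2$, and has a 1-Lipschitz derivative. For $\rho>0$, put $\Psi(w)_i=\rho\,\psi(w_i/\rho)$. Consider $K$ equally weighted clients

$$F_k(w)=\frac{3\mu}4\|w\|^2-\langle x_k,\Psi(w)\rangle+o_k.\tag{12}$$

Suppose all $\|x_k\|_\infty\le\mu\rho/2$. Then every $F_k$ is $\mu$-strongly convex and $2\mu$-smooth. Moreover, $w^*=2\bar x/(3\mu)$, where $\bar x$ is the average of the $x_k$, and $\Sigma$ is their empirical covariance.

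Let $G=\operatorname{diag}(\sqrt{\lambda_i/2})$. Draw $\vartheta\sim\mathcal N(0,I/(mT))$ and then independent $(\xi_k,z_k)\sim\mathcal N((\vartheta,0),I_{n+1})$. Set

$$x_k=G\xi_k,\qquad o_k=\tau z_k,\qquad \theta=G\vartheta.$$

Since $\Psi$ is bounded, we can choose $\tau$, depending on $\rho$, so that $\tau^2/(\tau^2+\|G\Psi(w)\|^2)\ge1-m/d$ for all $w$.

First suppose every candidate is a fresh client. We may assume exactly $m$ uploads per round, each revealing $(\xi_k,z_k)$. Every loss query reveals a linear functional of this vector.

Let $P_k$ be the orthogonal projector onto the span of the functionals observed for client $k$, and let $P_k'$ be its upper-left $n\times n$ block. By Lemma A.2, the posterior precision of $\vartheta$ is

$$H=mT\,I+\sum_kP_k'.$$

For selected clients, $P_k'=I$. For an unselected client that was queried, $P_k$ has rank at most $q$, and its range contains some $(-G\Psi(w),\tau)$. Therefore

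$$\operatorname{tr}P_k'\le q-(P_k)_{n+1,n+1}\le s+m/d.$$

Clients that were neither queried nor selected have $P_k'=0$.

Let $a_i'$ be the average of $(P_k')_{ii}$ over unselected clients, or zero if $d=m$. Then $a_i=(a_i'-m/d)_+$ is feasible in Definition 3.2, and $H_{ii}\le3T(m+(d-m)a_i)$. For every transcript,

$$\operatorname{tr}(GH^{-1}G)\ge\sum_i\frac{\lambda_i}{2H_{ii}}\ge\frac V{6T}.$$

By Lemma A.2, $\|\frac{3\mu}2\widehat w-\theta\|^2\ge V/(12T)$ with probability at least $1/12$. This bound is uniform in $\rho$.

Now let $K\to\infty$, with $\rho$ growing sufficiently fast. With probability tending to one, all of the following hold:

- no client is drawn twice;
- all $\|x_k\|_\infty\le\mu\rho/2$;
- $\Sigma\preceq\operatorname{diag}(\lambda)$;
- $\|\bar x-\theta\|^2\le V/(48T)$.

Also $\|\theta\|^2\le50\sigma^2/(mT)$ with probability at least $0.99$, which gives $\|w^*\|\le D$. For large $K$, with probability at least $1/20$, the instance is admissible and $\Delta(\widehat w)\ge\frac\mu2\|\widehat w-w^*\|^2\ge cV/(\mu T)$. This proves the first bound in Theorem 3.1(b). ∎

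### C.2 Unknown Directions

Put $M=mT$.

**Lemma C.1.** *Let $y_k\in\mathbb R^r$, with weights $p_k$, have covariance eigenvalues at most $\lambda_i/4$ and mean $\bar y$ with $\|\bar y\|^2\le\sigma^2/M$. Let $\mathcal Y$ be the span of the $y_k$ of all selected clients. Suppose the selection rule guarantees $\operatorname{dist}^2(\bar y,\mathcal Y)\ge\delta$ with probability at least $1/3$, whatever the objectives. If $n\ge C(r+qdT)$, the worst-case expected error is at least $c\delta/\mu$.*

*Proof.* Let $W\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1/n)$ entries, and set

$$F_k(w)=\frac\mu2\|w\|^2-\langle Wy_k,w\rangle.$$

Then $w^*=W\bar y/\mu$. The instance is admissible whenever $\|W\|\le2$. This has probability at least $0.99$, since $\Pr(\|W\|>1+\sqrt{r/n}+t)\le e^{-nt^2/2}$ [19].

Give the server all the $y_k$. Let a query at $w$ reveal $W^\top w$, and let an upload reveal $Wy_k$. Let $\mathcal X$ be the span of the query points, so $\dim\mathcal X\le n/2$.

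By Lemma A.2, conditionally on the transcript, $W$ is a known matrix plus $P_{\mathcal X^\perp}W'P_{\mathcal Y^\perp}$, where $W'$ is an independent copy of $W$. The posterior covariance of $W\bar y$ therefore has trace at least $\operatorname{dist}^2(\bar y,\mathcal Y)/2$. With probability at least $1/36-1/100$, the instance is admissible and $\Delta(\widehat w)\ge\delta/(8\mu)$. ∎

**The Tail Term in Theorem 3.1(b).** Assume $t=\lambda_{>2M}>0$. For $1\le i\le r_\lambda$, take

$$p_i\propto\min\{\lambda_i,\lambda_{2M}\},\qquad y_i=\frac{\sqrt t}2\Big(\frac{e_0}{\sqrt M}+e_i\Big),$$

where $e_0,e_1,\dots$ are orthonormal. Then $p_i\le1/(2M)$ and $tp_i\le\lambda_i$, so the moment conditions of Lemma C.1 hold.

Any set $\mathcal I$ of at most $M$ clients has $p(\mathcal I)\le1/2$. For any coefficients $c_i$ on $\mathcal I$ with sum $z$, Cauchy–Schwarz gives

$$\Big\|\bar y-\sum_{i\in\mathcal I}c_iy_i\Big\|^2\ge\frac t{4M}\big((1-z)^2+(z-p(\mathcal I))^2\big)\ge\frac t{32M}.$$

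Lemma C.1 gives $\mathcal R\ge ct/(\mu M)$. Averaging this with the bound of Section C.1 completes the proof. ∎

**Proof of Theorem 3.3.** Let $y\in\mathbb R^{r_\lambda}$ have independent coordinates. Coordinate $i$ equals $\sqrt{M\lambda_i/2}$ with probability $1/(2M)$ and is zero otherwise. Its variance is at most $\lambda_i/4$, and its squared mean is $\lambda_i/(8M)$.

Under random selection, coordinate $i$ vanishes in all selected clients with probability at least $1/2$. The sum of $\lambda_i$ over such coordinates is at most $\sigma^2$ and has mean at least $\sigma^2/2$. It is therefore at least $\sigma^2/4$ with probability at least $1/3$. Apply Lemma C.1 with $\delta=\sigma^2/(32M)$. ∎

## D Proof of Theorem 3.2

**Lower Bound.** We use Assouad's method [20]. Put

$$\bar\lambda=\mu\nu\sqrt{m/d},\qquad v_i=\sqrt{\min\{\lambda_i,\bar\lambda\}/2},\qquad \varepsilon^2=c/(mT).$$

Draw independent uniform signs $\vartheta_i$. Given these, draw independent signs $\xi_{ki}$ with means $\varepsilon\vartheta_i$. Use (12) with $x_{ki}=v_i\xi_{ki}$, $\rho=2\sqrt{\bar\lambda}/\mu$ and independent $o_k\sim\mathcal N(0,\nu^2/4)$. Let $\theta_i=\varepsilon v_i\vartheta_i$. Again begin with fresh clients.

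We have $|v_i\Psi(w)_i|\le3\nu\sqrt{m/d}$. Let $g_\pm$ be the densities of a reply given $\xi_{ki}=\pm1$. The Gaussian offset ensures $\mathrm{KL}(g_+\|g_-)\le Cm/d$.

Flipping $\vartheta_i$ exchanges the mixture weights $(1\pm\varepsilon)/2$ of these densities. The $\chi^2$ divergence between the two reply laws, and hence their KL divergence, is at most

$$4\varepsilon^2\int\frac{(g_+-g_-)^2}{g_++g_-}\le8\varepsilon^2\,\mathrm{KL}(g_+\|g_-)\le C\varepsilon^2m/d.$$

The two laws of a whole client have likelihood ratio $1+O(\varepsilon)$ everywhere. This remains true after conditioning on its reply. An upload therefore contributes at most $C\varepsilon^2$ of conditional KL divergence, however it was selected. By the chain rule, the two transcripts have divergence at most $C\varepsilon^2mT\le1/2$.

By Pinsker's inequality, the sign of $\widehat w_i$ differs from $\vartheta_i$ with probability at least $1/4$. The sum of $\theta_i^2$ over incorrect signs is at most $\|\theta\|^2$ and has mean at least $\|\theta\|^2/4$. Hence

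$$\Pr\Big(\big\|\tfrac{3\mu}2\widehat w-\theta\big\|^2\ge\|\theta\|^2/8\Big)\ge1/7.$$

Pass to large $K$ as in Section C.1. With probability tending to one, $\Sigma\preceq\operatorname{diag}(2v_i^2)$ and $\|w^*\|\le\|\theta\|/\mu\le D$. Since $\|\theta\|^2\le c\sigma^2/(mT)\le c\mu\nu$, we also have

$$\operatorname{Var}_kF_k(w^*)\le2\bar\lambda\|w^*\|^2+2\operatorname{Var}_k(o_k)\le\big(2c+\tfrac12+o(1)\big)\nu^2\le\nu^2.$$

Thus $\mathcal R_\nu\ge c\|\theta\|^2/\mu$, which is (a).

**Upper Bound.** Spend $\lfloor T/2\rfloor$ rounds on Theorem 3.1(a) with $q=1$ and $E=\lceil\log_2T\rceil$. This gives a bounded point $a$ with $\mathbb E\Delta(a)=O(1/T)$. The second and fourth moments of $\|a-w^*\|$ therefore tend to zero, uniformly over the class.

In each of the next $R=\lfloor T/4\rfloor$ rounds, pair the candidates. For a pair $(k,k')$, draw $u$ uniformly from the unit sphere and form

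$$\frac nh\big(F_k(a+hu)-F_{k'}(a)\big)u.$$

This uses one loss value per candidate. Its mean is $\mathbb E_v\nabla F(a+hv)$, where $v$ is uniform in the unit ball [7]. Expanding both losses around $w^*$ bounds its expected squared norm by

$$\frac{Cn^2}{h^2}\Big(\nu^2+\frac{h^2\sigma^2}n+L^2h^4\Big)+o(1).$$

In the same rounds, $m$ random candidates upload $\nabla F_k(a)-\nabla F_k(a+hv)$, each with a fresh $v$. These vectors have norm at most $Lh$. The sum $\widehat g$ of the two averages is unbiased for $\nabla F(a)$. Since $n^2/d\le1/m$,

$$R\,\mathbb E\|\widehat g-\nabla F(a)\|^2\le C\Big(\frac{n^2\nu^2}{h^2d}+\frac{n\sigma^2}d+\frac{L^2h^2}m\Big)+o(1).$$

Choose $h^2=(n\nu/L)\sqrt{m/d}$. Finally, run $R$ steps of (2) from the anchor $a$ with $\eta=1/(8L\sqrt T)$. The first term in (11) has expectation $o(1/T)$, and the second gives (b). ∎

## E Extension: Non-Convex Objectives

Lemma B.3 does not use convexity. It gives the following upper bound, for which we do not claim optimality.

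**Theorem E.1.** *Suppose each $F_k$ has an $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta_0$. Suppose the client gradient covariance has eigenvalues at most $\lambda_i$ at every model, with eigenvectors that may vary. For $0<\varepsilon^2\le L\Delta_0$, a point with $\|\nabla F(\widehat w)\|\le\varepsilon$ can be found with probability at least $2/3$ in*

$$O\Big(\frac{L\Delta_0V}{\varepsilon^4}+\frac{L\Delta_0}{\varepsilon^2}\Lambda^2\Big(1+\frac{sd}{m^2}\Big)\Big)\quad\text{rounds.}$$

*Proof.* Iterate $w^+=w-\widehat g/L$ with budget $R=\lceil C(V/\varepsilon^2+\Lambda^2(1+sd/m^2))\rceil$ per step. Apply Lemma B.3 with $r=r^*$ and $\Xi=\nabla F(w)\nabla F(w)^\top$. For the ideal strategy,

$$\mathbb E\|\widehat g-\nabla F(w)\|^2\le\varepsilon^2/16+\|\nabla F(w)\|^2/2.$$

Smoothness gives

$$F(w^+)\le F(w)-\frac{\|\nabla F(w)\|^2}{2L}+\frac{\|\widehat g-\nabla F(w)\|^2}{2L}.$$

A uniformly chosen iterate among the first $\lceil32L\Delta_0/\varepsilon^2\rceil$ therefore has expected squared gradient norm at most $\varepsilon^2/4$. Apply Markov's inequality, and use the finite-difference coupling of Appendix B with failure probability $1/12$. ∎
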